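\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\spw}[2]{\left\lceil #1\right\rfloor^{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Converse passivity theorems for the MIMO Super-Twisting controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unperturbed scalar Super-Twisting algorithm is stable for all positive gains. This paper studies when the componentwise MIMO algorithm inherits this property, for systems of relative degree one whose control matrix has a constant uncertain left factor. If the coupling matrix has no vanishing principal minor, all positive channel gains are stabilizing if and only if its irreducible blocks are symmetric and positive definite up to a positive diagonal factor. The same condition is exact for the continuous homogeneous approximations of the algorithm, including the linear PI-controller. A second theorem treats the discontinuous algorithm with one fixed full-matrix integral gain. Under a dominance and a genericity assumption, an integral loop matrix without a diagonal symmetrizer produces unbounded solutions for every sufficiently small proportional gain matrix. With three or more inputs this is the generic situation among diagonally dominant loops, in contrast to linear PI-control.
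\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ew} sliding-mode controllers are as easy to tune as the scalar Super-Twisting algorithm \cite{Lev93}. Without perturbation any two positive gains give finite-time stability \cite{MorOso12}, and a scaling of these gains then rejects perturbations with any prescribed Lipschitz constant. The scaling cannot repair an unstable loop. A multivariable design therefore rests on knowing which gains are stabilizing to begin with.

The available answers are sufficient conditions. \cite{NagEdw14} introduces a unit-vector algorithm for a known control matrix. \cite{VidNun16} admits an uncertain matrix that is symmetric and positive definite, and \cite{KeiNun19} shows that a moderate asymmetry can destabilize this design. \cite{MorRio22} obtains stabilizing gains for control matrices with positive definite symmetric part. More recently, \cite{GerNun25,Hou26} compute gains for polytopic uncertainty, and \cite{ZapMor26} certifies boxes of gains for homogeneous algorithms by sum-of-squares programming.

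Our starting point is the work of Garc\'{i}a-Mathey and Moreno \cite{GarMor22}. They apply the nonlinearities componentwise, allow full gain matrices, and embed the algorithm in a homogeneous family that ends at the linear PI-controller. Their Lyapunov function comes from passivity and requires a matrix equation, \eqref{eq:PE} below, which they point out to be a strong restriction. They also conclude that, under an M-matrix bound on the uncertainty, the discontinuous algorithm is stable for arbitrary positive diagonal gains. This raises two questions. Which MIMO plants leave the designer the freedom of the scalar case? And is the passivity equation imposed by the Lyapunov function, or by the closed loop itself?

This paper gives two converse theorems. Theorem~\ref{thm:All} characterizes, among the coupling matrices with nonzero principal minors, those that are stable for \emph{all channel gains}. The answer is the same for every degree of homogeneity. It is a symmetry condition, and the M-matrix bound is neither necessary nor sufficient. Theorem~\ref{thm:Fixed} concerns the discontinuous algorithm with \emph{one fixed full-matrix integral gain}. Under a dominance and a genericity assumption, the passivity equation must have a nonzero solution if arbitrarily small proportional gains are to be stabilizing. The linear PI-controller is subject to no such constraint. In both theorems necessity is proved by constructing unbounded solutions of the nonlinear loop.

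Several ideas are borrowed. The first proof combines destabilization by damping \cite{Zie52} with the straight-line oscillations of homogeneous systems, whose variational equations decouple \cite{Yos87}. Its algebraic part is related to the description of the matrices with real stable determinantal polynomial \cite{Ahm23}, but only zeros in the positive orthant are available here. The second proof uses an anti-integrable limit \cite{AubAbr90}, and its mechanism resembles Fermi acceleration \cite{GelTur08}.

\subsection{Notation and preliminaries}

The signed power $\spw{x}{a}=|x|^{a}\sign(x)$ acts on vectors entry by entry, and $\one$ is the vector of ones. Solutions of discontinuous equations are those of Filippov \cite{Fil88}, so that $\spw{0}{0}$ may take any value in $[-1,1]$. All systems below have at most linear growth. Hence their solutions exist for all $t\geq0$, and those starting in a bounded set have subsequences that converge locally uniformly to solutions.

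A \emph{P-matrix} has all principal minors positive. Its principal submatrices and Schur complements are P-matrices. A simultaneous permutation of rows and columns brings any square matrix $H$ to a block lower triangular form with irreducible diagonal blocks. We call $H$ \emph{reciprocal} if for each such block $H_{\nu}$ there is a positive diagonal $P_{\nu}$ such that $P_{\nu}H_{\nu}$ is symmetric and positive definite. Examples are symmetric positive definite matrices and triangular matrices with positive diagonal.

\section{Problem formulation and main results}

Consider, as in \cite{GarMor22}, the system
\begin{equation}
\dot{x}=\Upsilon G_{0}(t,x)u+\delta(t),\qquad x,u\in\R^{m},\label{eq:Plant}
\end{equation}
where $G_{0}$ is known and regular, $\Upsilon$ is constant, regular and uncertain, and $\delta$ is Lipschitz.

\subsection{Control structure}

For a degree of homogeneity $l\in[-1,0]$ let $\alpha=\frac{1+l}{1-l}$ and $\beta=\frac{1}{1-l}$. The controller is
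\begin{equation}
u=G_{0}^{-1}(t,x)\left(-\mathcal{K}\spw{x}{\beta}+\mathbb{B}v\right),\qquad\dot{v}=-K_{I}\spw{x}{\alpha},\label{eq:Control}
\end{equation}
with constant gain matrices, of which $\mathbb{B}$ and $K_{I}$ are regular. It is the Super-Twisting algorithm for $l=-1$ and a linear PI-controller for $l=0$. With $x_{I}=v+(\Upsilon\mathbb{B})^{-1}\delta$ and $\Delta=(\Upsilon\mathbb{B})^{-1}\dot{\delta}$ the closed loop is
\begin{equation}
\dot{x}=\Upsilon\left(-\mathcal{K}\spw{x}{\beta}+\mathbb{B}x_{I}\right),\qquad\dot{x}_{I}=-K_{I}\spw{x}{\alpha}+\Delta.\label{eq:CL}
\end{equation}
We call \eqref{eq:CL} \emph{stable} if for $\Delta=0$ all its solutions tend to the origin. By a well-known consequence of homogeneity (cf. \cite{Lev05,BerPol13}), this gives the properties required in a design.

\begin{lem}\label{lem:Hom}
If \eqref{eq:CL} is stable, its origin is, for $\Delta=0$, globally finite-time stable if $l<0$ and exponentially stable if $l=0$. If $l>-1$ the loop is Input-to-State Stable with respect to $\Delta$. If $l=-1$ there is $C>0$ such that finite-time stability holds for all $\|\Delta\|\leq C$.
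\end{lem}

For $l=-1$ the scaling $(\mathcal{K},K_{I})\to(L\mathcal{K},L^{2}K_{I})$ amounts to multiplying the state by $L^{2}$. It does not affect stability, and it multiplies $C$ by $L^{2}$.

The design of \cite{GarMor22} rests on the \emph{passivity equation}
\begin{equation}
P\Upsilon\mathbb{B}=K_{I}^{T}\Gamma,\label{eq:PE}
\end{equation}
to be solved with $P$ positive diagonal and $\Gamma$ symmetric and positive definite.

\subsection{Stability for all channel gains}

Let each channel have its own scalar algorithm, with gains $k_{i},d_{i}>0$, and let $\mathbb{B}$ be a fixed mixing matrix. Thus $\mathcal{K}=\mathbb{B}K$ and $K_{I}=D$, where $K=\diag(k_{i})$ and $D=\diag(d_{i})$. For $\delta=0$ we have $x_{I}=v$ and
\begin{equation}
\dot{x}=H\left(v-K\spw{x}{\beta}\right),\qquad\dot{v}=-D\spw{x}{\alpha},\qquad H=\Upsilon\mathbb{B}.\label{eq:Dec}
\end{equation}
We call $H$ the coupling matrix. Without mixing, $H=\Upsilon$.

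\begin{thm}\label{thm:All}
Let $l\in[-1,0]$, and assume that no principal minor of $H$ is zero.
\begin{enumerate}
\item If $H$ is reciprocal, \eqref{eq:Dec} is stable for all positive diagonal $K$ and $D$.
\item If $H$ is not reciprocal, there are positive diagonal $K$ and $D$ for which \eqref{eq:Dec} has an unbounded solution.
\end{enumerate}
\end{thm}

\begin{rem}
In decentralized control one often requires that the remaining loops stay stable when some loops are opened \cite{CamMor94}. The assumption on the minors is then automatic, since a singular coupling matrix gives equilibria with $x=0$, $v\neq0$. Principal submatrices of reciprocal matrices are reciprocal. Hence this stronger property holds for all gains exactly when $H$ is reciprocal, with no further assumption.
\end{rem}

\subsection{A fixed full-matrix integral gain}

Now let $l=-1$ and allow full matrices. With $w=\Upsilon\mathbb{B}x_{I}$ the unperturbed loop is
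\begin{equation}
\dot{x}=-A\spw{x}{1/2}+w,\qquad\dot{w}=-B\spw{x}{0},\qquad A=\Upsilon\mathcal{K},\quad B=\Upsilon\mathbb{B}K_{I}.\label{eq:Full}
\end{equation}
Equation \eqref{eq:PE} reads $PB=K_{I}^{T}\Gamma K_{I}$. A \emph{symmetrizer} of $B$ is a diagonal matrix $P\neq0$, with entries of any sign, such that $PB$ is symmetric.

Let $B^{(m)}=B$, and let $B^{(n-1)}$ be the Schur complement of the last diagonal entry of $B^{(n)}=[b_{ij}^{(n)}]$. We assume, for some numbering of the channels,
\begin{equation}
b_{nn}^{(n)}>\sum_{i<n}\left|b_{ni}^{(n)}\right|\quad\text{and}\quad b_{ni}^{(n)}\neq0\ \text{ for all }i<n,\qquad n=1,\dots,m.\label{eq:Hier}
\end{equation}
The first condition is the one used in the hierarchy of controls method \cite{Utk92}. It holds if $B$ is strictly row diagonally dominant with positive diagonal, because Schur complements inherit this property. The second condition is generic.

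\begin{thm}\label{thm:Fixed}
Let $l=-1$ and let $B$ satisfy \eqref{eq:Hier}. If $B$ has no symmetrizer, there is $\varepsilon_{0}>0$ such that \eqref{eq:Full} has an unbounded solution for every matrix $A$ with $\|A\|<\varepsilon_{0}$.

If $B$ satisfies \eqref{eq:Hier}, is irreducible, and $b_{ij}b_{ji}\geq0$ for all $i,j$, the following are equivalent:
\begin{enumerate}
\item There are matrices $\mathcal{K}$ of arbitrarily small norm for which \eqref{eq:CL} is stable.
\item Equation \eqref{eq:PE} has a solution with $P$ positive diagonal and $\Gamma$ symmetric and positive definite.
\item The loop \eqref{eq:CL} is stable with $\mathcal{K}=k\mathbb{B}K_{I}$ for every $k>0$.
\end{enumerate}
\end{thm}

By the gain scaling, the first statement also says that for any fixed $\mathcal{K}$ all sufficiently large multiples of $K_{I}$ are destabilizing. Both theorems are proved in Section~\ref{sec:Proofs}.

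\subsection{Gain design without reciprocity}

A nonreciprocal plant can often be stabilized if the proportional gains are kept large enough. The following rule comes from the scalar Lyapunov function of \cite{CruMor19}, summed over the channels.

\begin{prop}\label{prop:Design}
Let $PH+H^{T}P\succeq2P\diag(\gamma_{i})$, with $P$ positive diagonal and all $\gamma_{i}>0$. If $\gamma_{i}k_{i}^{2}>2d_{i}$ for all $i$, then \eqref{eq:Dec} is stable for every $l\in[-1,0]$.
\end{prop}

\subsection{Discussion of the results}

The uncertainty in \cite{GarMor22} is an interval family, $\upsilon_{ii}\geq\underline{\upsilon}_{ii}>0$ and $|\upsilon_{ij}|\leq\bar{\upsilon}_{ij}$. For $\mathbb{B}=I$, Theorem~\ref{thm:All} shows that all its members are stable for all channel gains if and only if the graph with arcs $\{(i,j):i\neq j,\ \bar{\upsilon}_{ij}>0\}$ has no directed cycle. Indeed, without cycles all members are triangular after a permutation. Otherwise, small off-diagonal entries placed on one cycle, with negative product, give a nonreciprocal P-matrix.

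The freedom of gains stated in \cite[Sec. II-D]{GarMor22} therefore does not hold in general. The design there solves a Lyapunov equation for $\Gamma^{-1}$, which is only the symmetric part of $P\Upsilon\mathbb{B}\Gamma^{-1}=K_{I}^{T}$. The \emph{existence} of stabilizing gains remains true. Let $\mathcal{B}$ have diagonal entries $\underline{\upsilon}_{ii}$ and off-diagonal entries $-\bar{\upsilon}_{ij}$. If $\mathcal{B}$ is a nonsingular M-matrix, then $P\mathcal{B}+\mathcal{B}^{T}P\succ0$ for some positive diagonal $P$. Since $z^{T}P\Upsilon z\geq|z|^{T}P\mathcal{B}|z|$, Proposition~\ref{prop:Design} applies to the whole family with the same gains.

There is a threshold between two and three inputs. For $m=2$ the reciprocal matrices have interior points, so that a mixing matrix can restore the freedom of tuning robustly (Section~\ref{sec:Ex}). For $m\geq3$ they satisfy $h_{12}h_{23}h_{31}=h_{13}h_{32}h_{21}$, and no mixing matrix achieves this on an open set of matrices $\Upsilon$. A matrix $B$ without zero entries can have a symmetrizer only if it satisfies the same identity. Thus for $m\geq3$ the instability in Theorem~\ref{thm:Fixed} occurs on an open dense subset of the strictly row diagonally dominant matrices with positive diagonal.

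This last effect is nonlinear. For $l=0$ and $\mathcal{K}=k\mathbb{B}K_{I}$ the characteristic polynomial is the product of $s^{2}+k\lambda s+\lambda$ over the eigenvalues $\lambda$ of $B$. The PI-loop is therefore stable for all $k>0$ on the open set of matrices $B$ with distinct positive eigenvalues.

We do not treat vanishing principal minors in Theorem~\ref{thm:All}. Theorem~\ref{thm:Fixed} gives no estimate of $\varepsilon_{0}$, and it does not decide the cases in which \eqref{eq:Hier} fails or the symmetrizer is not definite.

\section{Examples}\label{sec:Ex}

In the visual servoing problem of \cite{KeiNun19,GarMor22}, $\Upsilon$ is a planar rotation by the calibration error $\theta$ of the camera. A $2\times2$ matrix is reciprocal if and only if it is a P-matrix with $h_{12}h_{21}\geq0$. For $\mathbb{B}=I$ we have $h_{12}h_{21}=-\sin^{2}\theta$. Hence for every $0<|\theta|<90^{\circ}$ some channel gains give unbounded solutions, while all gains with $k_{i}^{2}\cos\theta>2d_{i}$ are stabilizing.

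Now let the columns of $H=\Upsilon\mathbb{B}$ have polar angles $\phi$ and $\phi+\omega$. The angle $\omega$ depends only on $\mathbb{B}$, and $\det H>0$ requires $0<\omega<180^{\circ}$. Then $H$ is reciprocal exactly when $\phi$ lies in the closed interval with endpoints $0$ and $90^{\circ}-\omega$. Consequently, a mixing matrix that makes all channel gains stabilizing for all $|\theta|\leq\bar{\theta}$ exists if and only if $\bar{\theta}<45^{\circ}$. For example, $\mathbb{B}=\left[\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right]$ serves for $\bar{\theta}=30^{\circ}$.

For three inputs take $\Upsilon=\mathbb{B}=I$ and
\[
K_{I}=\begin{bmatrix}4&1&1\\1&10&1\\2&1&16\end{bmatrix}.
\]
The Gershgorin discs are disjoint, so the PI-loop with $\mathcal{K}=kK_{I}$ is stable for all $k>0$. Condition \eqref{eq:Hier} holds, with $b_{21}^{(2)}=7/8$, and there is no symmetrizer. Hence the Super-Twisting loop has unbounded solutions for every sufficiently small $\mathcal{K}$. If the entry $2$ is replaced by $1$, it is stable with $\mathcal{K}=kK_{I}$ for all $k>0$.

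\section{Stability analysis}\label{sec:Proofs}

We first prove the sufficient conditions. The necessity in Theorem~\ref{thm:All} is then obtained in two steps: (i) a nonreciprocal P-matrix has a mode in which one channel participates with negative sign, and (ii) damping this channel makes the mode grow. The last subsection proves Theorem~\ref{thm:Fixed}.

\subsection{Sufficient conditions}

\begin{proof}[Proof of Lemma~\ref{lem:Hom}]
Let $\varrho=\|x\|^{\beta}+\|x_{I}\|$. There are $T,C>0$ such that every solution with $\varrho(0)=1$ and $\|\Delta\|\leq C$ reaches $\varrho=1/2$ within time $T$. Otherwise a limit of solutions would be an unperturbed solution with $\varrho\geq1/2$ forever. These solutions are uniformly bounded on $[0,T]$.

If $(x,x_{I})(t)$ is a solution for $\Delta(t)$, then $(\lambda^{1-l}x,\lambda x_{I})(\lambda^{l}t)$ is a solution for $\lambda^{1+l}\Delta(\lambda^{l}t)$. So any value $\varrho$ with $\sup\|\Delta\|\leq C\varrho^{1+l}$ is halved within time $T\varrho^{-l}$, with bounded relative overshoot. Iteration gives all claims.
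\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:All}, item 1)]
Assume first that $PH$ is symmetric and positive definite. Put $\varphi=v-K\spw{x}{\beta}$, so that $\dot{x}=H\varphi$, and consider the Li\'enard-type energy
\[
E=\tfrac{1}{2}\varphi^{T}PH\varphi+\sum_{i}\frac{p_{i}d_{i}}{1+\alpha}|x_{i}|^{1+\alpha}.
\]
It is positive definite and proper in $(x,v)$. Since $\varphi(t)$ is not known to be absolutely continuous, we use the quotients $\nabla_{h}f(t)=(f(t+h)-f(t))/h$ and the mean $\varphi_{h}$ of $\varphi$ over $[t,t+h]$. From $H\varphi_{h}=\nabla_{h}x$ and the symmetry of $PH$,
\[
\frac{d}{dt}\,\tfrac{1}{2}\varphi_{h}^{T}PH\varphi_{h}=(\nabla_{h}x)^{T}P\,\nabla_{h}v-\sum_{i}p_{i}k_{i}\,\nabla_{h}x_{i}\,\nabla_{h}\spw{x_{i}}{\beta}.
\]
While $|x_{i}|\leq R$ we have $\nabla_{h}x_{i}\,\nabla_{h}\spw{x_{i}}{\beta}\geq\beta R^{\beta-1}(\nabla_{h}x_{i})^{2}$. Integrate and let $h\to0$, using that $x$ is $C^{1}$ and $v$ is locally Lipschitz. If $\|x\|_{\infty}<R$ on $[0,t]$, this gives
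\[
E(t)-E(0)\leq-\beta R^{\beta-1}\int_{0}^{t}\dot{x}^{T}PK\dot{x}\,d\tau.
\]
Hence the solution is bounded and $\dot{x}\in L^{2}$. Any limit of its shifts by times tending to infinity is a solution with constant $x$. On it $\varphi=0$, so $v$ is constant, which forces $x=0$ and $v=0$. This proves stability.

For a general reciprocal $H$ the loop is a cascade of stable blocks. If $l=0$ it is linear and hence stable. If $l<0$ the blocks reach zero one after the other, by Lemma~\ref{lem:Hom}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Design}]
Let $a_{i}=\spw{x_{i}}{\beta}$, $b_{i}=v_{i}/k_{i}$, and
\[
V=\sum_{i}p_{i}k_{i}\left(\tfrac{1-l}{2-l}|a_{i}|^{2-l}-\spw{a_{i}}{1-l}b_{i}+\tfrac{2}{2-l}|b_{i}|^{2-l}\right).
\]
This function is $C^{1}$ in $(x,v)$. By Young's inequality it is positive definite and proper. With $\varphi_{i}=k_{i}(b_{i}-a_{i})$,
\[
\dot{V}=-\varphi^{T}PH\varphi+\sum_{i}p_{i}d_{i}\psi(a_{i},b_{i}),\qquad\psi(a,b)=a^{2}-2\spw{a}{1+l}\spw{b}{1-l}.
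\]
We claim that $\psi(a,b)\leq2(a-b)^{2}$. This is clear for $a=0$, so by homogeneity and symmetry let $a=1$. For $b\geq1$, $\psi<0$. For $0\leq b\leq1$, $\psi\leq1-2b^{2}\leq2(1-b)^{2}$. For $b<0$, $\psi\leq1+2|b|+2b^{2}\leq2(1-b)^{2}$. Since also $\psi(a,a)=-a^{2}$, the derivative $\dot{V}$ is negative definite.
\end{proof}

\subsection{Nonreciprocal matrices}

For $z\in\R^{m}$ let $Z=\diag(z)$ and $\chi_{H}(z)=\det(Z-H)$. A \emph{mixed point} of $H$ is a vector $z$ with positive entries such that $\chi_{H}(z)=0$ and $\partial_{i}\chi_{H}(z)\,\partial_{j}\chi_{H}(z)<0$ for some $i,j$.

\begin{lem}\label{lem:Mixed}
An irreducible P-matrix $H$ that is not reciprocal has a mixed point.
\end{lem}
\begin{proof}
Let $H'$ be obtained by deleting an index $n$, and let $H''$ be the Schur complement of $h_{nn}$. Then $\chi_{H}=z_{n}\chi_{H'}-h_{nn}\chi_{H''}$. By the implicit function theorem, a mixed point of $H'$ gives one of $H$ with $z_{n}$ large, and a mixed point of $H''$ gives one with $z_{n}$ small. It suffices to reach one of the following two cases by such reductions.

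\emph{Order two, with $h_{12}h_{21}<0$ and $h_{22}>0$.} Take $z_{2}$ slightly below $h_{22}$. Then $z_{1}=h_{11}+h_{12}h_{21}/(z_{2}-h_{22})$ is positive, $\chi_{H}(z)=0$, and $\partial_{1}\chi_{H}\,\partial_{2}\chi_{H}=h_{12}h_{21}<0$. No other property of $H$ is needed here.

\emph{A P-matrix of order three, with $f=h_{12}h_{23}h_{31}$ different from $f'=h_{13}h_{32}h_{21}$.} A positive row scaling only rescales $z$, so let $h_{ii}=1$. Put $a=h_{23}h_{32}$, $b=h_{13}h_{31}$ and $c=h_{12}h_{21}$, so that $ff'=abc$. By the previous case and a renumbering we may assume $0\leq a\leq b\leq c<1$. For $z_{3}=1-t$ with $t\neq0$ we have $\chi_{H}=-t\chi_{S}$, where $S$ is the $2\times2$ matrix with entries $s_{ij}=h_{ij}-h_{i3}h_{3j}/t$. Moreover
\[
t^{2}s_{12}s_{21}=ct^{2}-(f+f')t+ab,\qquad s_{22}=1-a/t,
\]
and $|f+f'|>2\sqrt{abc}$. Give $t$ the sign of $f+f'$. If $a=0$ take $|t|$ small. If $a>0$ take $|t|=\sqrt{ab/c}$, which lies in $(a,1)$. In both cases $z_{3}>0$, $s_{12}s_{21}<0$ and $s_{22}>0$. So $S$ has a mixed point, and therefore $H$ has one.

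For general $m$ we may assume $h_{ij}h_{ji}\geq0$ for all $i,j$. Call a cycle of at least three distinct indices balanced if the products of the entries along it in the two directions agree. Suppose all cycles are balanced. By irreducibility $h_{ij}\neq0$ implies $h_{ji}\neq0$, and the relations $p_{j}/p_{i}=h_{ij}/h_{ji}$ consistently define a positive diagonal $P$ with $PH$ symmetric \cite{ParYou62}. As a symmetric P-matrix, $PH$ is positive definite, contrary to the hypothesis.

Take then a shortest unbalanced cycle, oriented so that its forward product is nonzero. Suppose $h_{ij}\neq0$ for two nonconsecutive indices on it. The arc $(i,j)$ and the forward path from $j$ to $i$ form a shorter cycle. It is balanced, so $h_{ji}\neq0$. The arc $(j,i)$ and the forward path from $i$ to $j$ form another balanced cycle. Multiplying the two identities and cancelling $h_{ij}h_{ji}$ shows that the original cycle is balanced, a contradiction.

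So the cycle has no chords. Delete all indices outside it. If its length exceeds three, the Schur complement of a diagonal entry $h_{nn}$ is again a chordless cycle, with both products multiplied by $-1/h_{nn}$. Repetition leads to the case of order three.
\end{proof}

\begin{lem}\label{lem:Generic}
Let $H$ be an irreducible P-matrix with a mixed point, and let $\Sigma\subset\mathbb{C}$ be countable. Then $H$ has a mixed point at which
\begin{equation}
\partial_{j}\chi_{H}(z)\neq0\ \ \forall j,\qquad\sum_{j}z_{j}\partial_{j}\chi_{H}(z)\neq0,\qquad\chi_{H}(\nu z)\neq0\ \ \forall\nu\in\Sigma\setminus\{1\}.\label{eq:Generic}
\end{equation}
\end{lem}
\begin{proof}
The polynomial $\chi=\chi_{H}$ is irreducible over $\mathbb{C}$ (cf. \cite{HarLoe84}). Indeed, it has degree one in each variable, so two nonconstant factors would depend on disjoint variables. This would give $\partial_{i}\partial_{j}\log\chi\equiv0$ for some $i\neq j$. But $\partial_{i}\partial_{j}\log\chi=-R_{ij}R_{ji}$, where $R=(Z-H)^{-1}=\sum_{n\geq0}Z^{-1}(HZ^{-1})^{n}$ for large $z$. No $R_{ij}$ vanishes identically, because the monomial of a shortest path from $i$ to $j$ occurs only once in this series.

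None of the polynomials in \eqref{eq:Generic} is a multiple of $\chi$. This follows by comparing degrees and constant and linear coefficients, since all the latter are nonzero in $\chi$. Near a mixed point the zero set of $\chi$ consists of mixed points and is the graph of a rational function. By irreducibility, each polynomial in \eqref{eq:Generic} vanishes only on a null subset of this graph. Countably many such sets do not cover it.
\end{proof}

\subsection{Modes that grow under damping}

\begin{lem}\label{lem:Mode}
For each $l\in[-1,0]$ there is a countable set $\Sigma\subset\mathbb{C}$ with the following property. Let $1$ be an algebraically simple eigenvalue of $N\in\R^{m\times m}$, with $N\one=\one$, $\pi^{T}N=\pi^{T}$ and $\pi^{T}\one=1$, and let no other eigenvalue lie in $\Sigma$. If $c\in\R^{m}$ satisfies $\pi^{T}c<0$, then for small $\varepsilon>0$ the system
\begin{equation}
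\dot{x}=N\left(v-\varepsilon\diag(c)\spw{x}{\beta}\right),\qquad\dot{v}=-\spw{x}{\alpha}\label{eq:Norm}
\end{equation}
has an unbounded solution.
\end{lem}
\begin{proof}
For $l=0$ the equation $\det(s^{2}I+N+\varepsilon sN\diag(c))=0$ has the root $s=\mathrm{i}-\varepsilon\pi^{T}c/2+O(\varepsilon^{2})$, with positive real part. So let $l<0$, that is, $\alpha<1$.

\emph{Step 1: the undamped mode.} Let $X$ be the space of continuous functions with $f(\tau+1)=-f(\tau)$, with the supremum norm. Integrals without limits are over $[-\frac{1}{2},\frac{1}{2}]$. The antiperiodic primitive of an antiperiodic $f$ is $\mathcal{I}f(\tau)=\frac{1}{2}\int_{\tau-1}^{\tau}f$. The operator $\mathcal{G}=-\mathcal{I}^{2}$ is given by $\mathcal{G}f(\tau)=\int\Theta(\tau-t)f(t)\,dt$, where $\Theta\in X$ equals $\frac{1}{4}-\frac{|t|}{2}$ on $[-1,1]$. It maps measures of bounded mass to uniformly Lipschitz functions.

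Since $\alpha<1$, the equation $\ddot{q}=-\spw{q}{\alpha}$ has a solution $q\in X$ with $q>0$ on $(0,1)$. Its zeros are simple, and $q=\mathcal{G}\spw{q}{\alpha}$. Let $\mu$ be the measure $\alpha|q|^{\alpha-1}dt$ if $\alpha>0$. If $\alpha=0$ let it have mass $2/\dot{q}(0)$ at each integer. In both cases $d\spw{q}{\alpha}=\dot{q}\,d\mu$. The operator $T\eta=\mathcal{G}(\eta\mu)$ is compact on $X$. Let $\Sigma$ be the countable set of $\nu\in\mathbb{C}$ for which $I-\nu T$ is not invertible.

For $\eta\in X$ put $f_{\varepsilon}(\eta)=\varepsilon^{-1}(\spw{q+\varepsilon\eta}{\alpha}-\spw{q}{\alpha})$. If $\eta$ is constant, $f_{\varepsilon}(\eta)$ tends weakly to $\eta\mu$ with bounded mass, as is seen by taking $q$ as the variable near its simple zero. Since $f_{\varepsilon}$ is monotone in $\eta$, comparison with constants on short intervals gives two facts:
\begin{itemize}
\item[(a)] For small $\varepsilon$, the Lipschitz constant of $\mathcal{G}f_{\varepsilon}(\eta)$ is uniformly bounded on bounded subsets of $X$.
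\item[(b)] $\mathcal{G}f_{\varepsilon}(\eta)\to T\eta$ in $X$ as $\varepsilon\to0$, uniformly on compact subsets of $X$.
\end{itemize}

Let $\kappa=2/(1-\alpha)$. The equation $\ddot{\eta}+\eta\mu=0$ has the independent solutions $\dot{q}$ and $\kappa q-t\dot{q}$, and the second is unbounded. Hence $\ker(I-T)$ is spanned by $\dot{q}$. As $\Theta$ is even, the functional $\ell(f)=\int f\dot{q}\,d\mu$ vanishes on the range of $I-T$. Integration by parts gives
\begin{equation}
\ell(\mathcal{I}f)=-\int f\spw{q}{\alpha}.\label{eq:Ell}
\end{equation}
In particular $\ell(\mathcal{I}q)\neq0$. By the Fredholm alternative the range of $I-T$ is $\ker\ell$.

\emph{Step 2: self-similar solutions.} We seek $\rho>0$ and $y,\zeta\in X^{m}$ with
\[
x=(1+\rho t)^{\kappa}y(\tau),\qquad v=(1+\rho t)^{\kappa-1}\zeta(\tau),\qquad\tau=\rho^{-1}\log(1+\rho t).
\]
Because $\kappa\beta=\kappa-1$ and $\kappa\alpha=\kappa-2$, system \eqref{eq:Norm} becomes
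\[
y'+\kappa\rho y=N\left(\zeta-\varepsilon\diag(c)\spw{y}{\beta}\right),\qquad\zeta'+(\kappa-1)\rho\zeta=-\spw{y}{\alpha}.
\]
For small $\rho$ the second equation is solved by $\zeta=-(I+(\kappa-1)\rho\mathcal{I})^{-1}\mathcal{I}\spw{y}{\alpha}$. The first is then equivalent to
\begin{equation}
\left(I+(\kappa-1)\rho\mathcal{I}\right)\left[(I+\kappa\rho\mathcal{I})y+\varepsilon N\diag(c)\mathcal{I}\spw{y}{\beta}\right]=N\mathcal{G}\spw{y}{\alpha}.\label{eq:Int}
\end{equation}
Substitute $y=q\one+\varepsilon\eta$ and $\rho=\varepsilon\sigma$, and divide by $\varepsilon$. This gives
\begin{equation}
\mathcal{L}(\eta,\sigma)\triangleq\eta-NT\eta+(2\kappa-1)\sigma(\mathcal{I}q)\one=-(\mathcal{I}\spw{q}{\beta})Nc+r,\label{eq:Lin}
\end{equation}
with
\[
r=r_{\varepsilon}(\eta,\sigma)=N\left(\mathcal{G}f_{\varepsilon}(\eta)-T\eta\right)+O(\varepsilon^{\beta}).
\]
Every term in the remainder is an image under $\mathcal{I}$. The bound $O(\varepsilon^{\beta})$ therefore holds in the $C^{1}$ norm, uniformly for bounded $(\eta,\sigma)$.

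\emph{Step 3: the linear problem.} Split $\R^{m}$ into the $N$-invariant subspaces $\R\one$ and $\ker\pi^{T}$. On functions with values in $\ker\pi^{T}$ the operator $I-NT$ is invertible, by a triangularization of $N$ and the choice of $\Sigma$. On $\R\one$ it equals $I-T$, whose range is complemented by $\mathcal{I}q$. Thus $\mathcal{L}:X^{m}\times\R\to X^{m}$ is onto, with finite-dimensional kernel, and has a bounded right inverse. Let $(\eta(r),\sigma(r))$ be the resulting solution of \eqref{eq:Lin} for a given $r\in X^{m}$. Applying $\pi^{T}$ and $\ell$, and using \eqref{eq:Ell},
\[
(2\kappa-1)\,\sigma(r)\int|q|^{1+\alpha}=-\pi^{T}c\int|q|^{\alpha+\beta}-\ell(\pi^{T}r).
\]
Hence there is $r_{0}>0$ such that $\sigma(r)>0$ whenever $\|r\|\leq r_{0}$.

\emph{Step 4: a fixed point.} Let $\mathcal{Q}$ be the compact convex set of $r\in X^{m}$ with $\|r\|\leq r_{0}$ and Lipschitz constant at most $L$. On $\mathcal{Q}$ the pair $(\eta(r),\sigma(r))$ is bounded independently of $L$. By (a) we can fix $L$ so that $r_{\varepsilon}(\eta(r),\sigma(r))$ has Lipschitz constant at most $L$ for all small $\varepsilon$. By (b), for small $\varepsilon$ the map $r\mapsto r_{\varepsilon}(\eta(r),\sigma(r))$ sends $\mathcal{Q}$ into itself.

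This map is continuous, also when $\alpha=0$. Indeed, by \eqref{eq:Lin} the functions $\eta(r)$ are uniformly Lipschitz. So the entries of $q\one+\varepsilon\eta(r)$ have isolated zeros, and dominated convergence applies. Schauder's theorem gives a fixed point. It yields a solution of \eqref{eq:Int} with $y\neq0$ and $\rho>0$, and hence an unbounded solution of \eqref{eq:Norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:All}, item 2)]
Suppose first that a principal minor of $H$ is negative. Then $\det(Z+H)$ is negative when $z_{j}>0$ is small on the indices of this minor and large on the others. It is positive when all $z_{j}$ are large. So there are a positive diagonal $Z$ and $\xi\neq0$ with $H\xi=-Z\xi$. Choose positive gains with $K\spw{Z\xi}{\beta}=D\spw{Z\xi}{\alpha}=\xi$, taking $\spw{0}{0}=0$. Then $x=a(t)Z\xi$, $v=-b(t)\xi$ solves \eqref{eq:Dec} if $\dot{a}=b+a^{\beta}$, $\dot{b}=a^{\alpha}$ and $a(0)=b(0)=1$. This solution is unbounded.

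Otherwise $H$ is a P-matrix with a nonreciprocal irreducible block. Any solution for this block extends to the cascade, with the preceding blocks at rest. So we may assume that $H$ is irreducible. By Lemmas~\ref{lem:Mixed} and~\ref{lem:Generic} it has a mixed point $z$ satisfying \eqref{eq:Generic} for the set $\Sigma$ of Lemma~\ref{lem:Mode}.

The adjugate of $Z-H$ has the form $\xi\omega^{T}$, where $H\xi=Z\xi$, $\omega^{T}H=\omega^{T}Z$ and $\xi_{j}\omega_{j}=\partial_{j}\chi_{H}(z)\neq0$. Let $N=\diag(Z\xi)^{-1}H\diag(\xi)$. Then $N\one=\one$, and the eigenvalues of $N$ are the roots $\nu$ of $\chi_{H}(\nu z)$. By \eqref{eq:Generic} the root $1$ is simple and no other root lies in $\Sigma$. The left eigenvector $\pi$ has entries proportional to $z_{j}\xi_{j}\omega_{j}$, which take both signs. So $\pi^{T}c<0$ for some $c$ with positive entries. The gains
\[
d_{j}=\xi_{j}/\spw{z_{j}\xi_{j}}{\alpha},\qquad k_{j}=\varepsilon c_{j}\xi_{j}/\spw{z_{j}\xi_{j}}{\beta}
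\]
are positive. In the coordinates $x_{j}/(z_{j}\xi_{j})$, $v_{j}/\xi_{j}$ they turn \eqref{eq:Dec} into \eqref{eq:Norm}, and Lemma~\ref{lem:Mode} applies.
\end{proof}

\subsection{Energy exchange between time scales}

In Theorem~\ref{thm:Fixed} the integral gain cannot be adjusted to a mode. Instead we find a growing solution of the undamped system $\ddot{x}=-B\spw{x}{0}$, in which each channel oscillates much faster than the previous one. Every switching of a slow channel exchanges energy with the faster ones at fixed rates. Without a symmetrizer these rates are inconsistent, and a closed sequence of exchanges yields a net gain.

A \emph{cycle} of $B\in\R^{n\times n}$ consists of instants $0=t_{0}<\dots<t_{J}=1$, vectors $s^{1},\dots,s^{J}\in\{-1,1\}^{n}$, a \emph{ratio} $\rho>0$, and a $C^{1}$ function $x$ with $\ddot{x}=-Bs^{e}$ and $\sign(x)=s^{e}$ on $(t_{e-1},t_{e})$. With $s^{J+1}=s^{1}$, we require that $s^{e}$ and $s^{e+1}$ differ in exactly one entry $i_{e}$, that every index occurs among the $i_{e}$, and that
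\begin{equation}
x(1)=\rho^{2}x(0),\qquad\dot{x}(1)=\rho\dot{x}(0),\qquad x_{i_{e}}(t_{e})=0,\quad e=1,\dots,J.\label{eq:Cycle}
\end{equation}
These zeros must be simple, and they must be the only zeros of the entries of $x$ in $(0,1]$.

For fixed signs, \eqref{eq:Cycle} is a system of $2n+J$ polynomial equations in the unknowns $x(0)$, $\dot{x}(0)$, $t_{1},\dots,t_{J-1}$ and $\rho$. The cycle is \emph{regular} if the Jacobian of this system is invertible. The reversal $t\to1-t$ turns a regular cycle into a regular cycle with ratio $1/\rho$.

\begin{lem}\label{lem:Cycle}
Assume \eqref{eq:Hier}. Each $B^{(n)}$ has regular cycles with ratio arbitrarily close to $1$. If $B^{(n)}$ has no symmetrizer, they can be chosen with ratio different from $1$.
\end{lem}
\begin{proof}
For $n=1$ and $B^{(1)}=b>0$ take $J=2$, $s^{1}=1$, $t_{1}=\frac{1}{2}$, $x(0)=0$, $\dot{x}(0)=b/4$ and $\rho=1$. The linearized equations give $\delta x(0)=0$, then $\delta\dot{x}(0)=\frac{b}{2}\delta t_{1}=b\,\delta t_{1}$, so that both variations vanish, and finally $\delta\rho=0$. The cycle is regular, and a scalar always has a symmetrizer.

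For $n\geq2$ write
\[
B^{(n)}=\begin{bmatrix}B'+cr^{T}&bc\\r^{T}&b\end{bmatrix},\qquad B'=B^{(n-1)}.
\]
By \eqref{eq:Hier}, $B'$ is invertible, $b>\|r\|_{1}$, and no entry of $r$ is zero. Let $y=x_{n}$, let $x'$ collect the other entries of $x$, and put $z=x'-cy$. The system becomes
\begin{equation}
\ddot{z}=-B's,\qquad\ddot{y}=-b\sign(y)-r^{T}s,\qquad s=\sign(z+cy).\label{eq:Split}
\end{equation}
Take a cycle of $B'$ given by the induction hypothesis, with ratio $\bar{\rho}$ close to $1$ and $|\bar{\rho}^{2}-1|<\|r\|_{\infty}/(2b)$. We keep its signs $s^{e}$ and add a small, fast oscillation of $y$.

\emph{Step 1: the equations.} Put $g_{e}=b+r^{T}s^{e}\in(0,2b)$. Since $r$ has no zero entry, $g_{e+1}\neq g_{e}$. Write $y(t_{e})=\varepsilon^{2}Y_{e}$ and $\dot{y}(t_{e})=\varepsilon V_{e}$ for $e=0,\dots,J$, with $Y_{e},V_{e}>0$. On $(t_{e-1},t_{e})$ the acceleration of $y$ is $-g_{e}$ for $y>0$ and $2b-g_{e}$ for $y<0$. So $y$ is periodic there. It crosses zero with speed $\varepsilon S_{e}$ and has period $\varepsilon\vartheta_{e}S_{e}$, where
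\[
S_{e}=\sqrt{V_{e-1}^{2}+2g_{e}Y_{e-1}},\qquad\vartheta_{e}=\frac{2}{g_{e}}+\frac{2}{2b-g_{e}}.
\]
It connects the prescribed values at $t_{e-1}$ and $t_{e}$ with $2N_{e}$ zero crossings if and only if
\begin{align}
V_{e}^{2}+2g_{e}Y_{e}&=S_{e}^{2},\label{eq:F1}\\
t_{e}-t_{e-1}&=\nu_{e}\vartheta_{e}S_{e}+\varepsilon(V_{e-1}-V_{e})/g_{e},\label{eq:F2}
\end{align}
where $\nu_{e}=\varepsilon N_{e}$. The remaining conditions for a cycle are
\begin{gather}
Y_{J}=\rho^{2}Y_{0},\qquad V_{J}=\rho V_{0},\label{eq:F3}\\
z(1)=\rho^{2}z(0),\qquad\dot{z}(1)=\rho\dot{z}(0),\qquad z_{i_{e}}(t_{e})=-\varepsilon^{2}c_{i_{e}}Y_{e}.\label{eq:F4}
\end{gather}
We regard $\varepsilon$ and the $\nu_{e}$ as real parameters. Then \eqref{eq:F1}--\eqref{eq:F4} is a square system in the unknowns of the old cycle and the $Y_{e},V_{e}$. It is smooth in unknowns and parameters, also at $\varepsilon=0$.

\emph{Step 2: solution for $\varepsilon=0$.} Equations \eqref{eq:F4} are then solved by the old cycle. Choose $a\in\R^{n-1}$ with
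\begin{equation}
2r^{T}a=\bar{\rho}^{2}-1,\qquad\|a\|_{1}<1/(4b).\label{eq:A}
\end{equation}
Start with $Y_{e}=\eta>0$ for $e=1,\dots,J$. For each $i$ with $a_{i}\neq0$, add $|a_{i}|/2$ to $Y_{e}$ at one switching of channel $i$ towards $\sign(a_{i})$. Then
\begin{equation}
\sum_{e=1}^{J}Y_{e}\left(s^{e+1}-s^{e}\right)=a.\label{eq:Sum}
\end{equation}
Define $S_{1}=1$ and $S_{e+1}^{2}=S_{e}^{2}+2(g_{e+1}-g_{e})Y_{e}$. For small $\eta$,
\[
V_{e}^{2}\triangleq S_{e}^{2}-2g_{e}Y_{e}\geq1-8b\eta-4b\|a\|_{1}>0.
\]
By \eqref{eq:A} and \eqref{eq:Sum}, $S_{J+1}=\bar{\rho}$. Hence the values $Y_{0},V_{0}$ given by \eqref{eq:F3} are consistent with $S_{1}=1$. Finally, \eqref{eq:F2} defines parameter values $\bar{\nu}_{e}>0$.

The Jacobian at this solution is invertible. Consider a vector in its kernel. By \eqref{eq:F4} and the regularity of the old cycle, the variations of $z(0)$, $\dot{z}(0)$, the $t_{e}$ and $\rho$ vanish. By \eqref{eq:F2}, so do those of the $S_{e}$. By \eqref{eq:F1} and \eqref{eq:F3}, so do those of $V_{e}^{2}+2g_{e}Y_{e}$ and $V_{e}^{2}+2g_{e+1}Y_{e}$ for $e=1,\dots,J$. Since $g_{e+1}\neq g_{e}$ and $V_{e}\neq0$, all variations vanish.

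\emph{Step 3: the new cycle.} For small $\varepsilon>0$ let $N_{e}$ be the integer part of $\bar{\nu}_{e}/\varepsilon$, so that $\nu_{e}\to\bar{\nu}_{e}$ as $\varepsilon\to0$. The implicit function theorem gives solutions of \eqref{eq:F1}--\eqref{eq:F4}, with invertible Jacobian, that converge to the solution of Step~2. In particular $\rho\to\bar{\rho}$.

As $y=O(\varepsilon^{2})$ and $\dot{y}=O(\varepsilon)$, the function $x'=z+cy$ converges to the old cycle in $C^{1}$. Its entries therefore have only the simple zeros prescribed in \eqref{eq:F4}, and $\sign(x')=s^{e}$ between them. The zeros of $y$ are simple and differ from all $t_{e}$. Thus we have a cycle of $B^{(n)}$.

This cycle is regular. In its equations \eqref{eq:Cycle} the switching instants of $y$ can be eliminated successively, because the zeros are simple. The result is \eqref{eq:F3}, \eqref{eq:F4}, together with the smooth transition maps of $(y,\dot{y})$ from $t_{e-1}$ to $t_{e}$. Equations \eqref{eq:F1}, \eqref{eq:F2} define the same maps, and for $\varepsilon>0$ their Jacobian with respect to $(Y_{e},V_{e})$ is invertible. So the two linearized systems have isomorphic kernels, and both are trivial.

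\emph{Step 4: the ratio.} Suppose that $B^{(n)}$ has no symmetrizer. If $\bar{\rho}\neq1$, then $\rho\neq1$ for small $\varepsilon$. If $\bar{\rho}=1$, the induction hypothesis implies that $B'$ has a symmetrizer $P'$. The vector $P'c$ is not a multiple $\lambda r$ of $r$, for otherwise $\diag(P',\lambda b)$ would be a symmetrizer of $B^{(n)}$. Hence $a$ in \eqref{eq:A} can be chosen with $a^{T}P'c\neq0$.

The matrix $P'(B')^{-1}$ is symmetric. By \eqref{eq:Split} the energy
\[
W=\tfrac{1}{2}\dot{z}^{T}P'(B')^{-1}\dot{z}+s^{T}P'z
\]
is constant on each interval $(t_{e-1},t_{e})$. By \eqref{eq:F4} it jumps at $t_{e}$ by $-\varepsilon^{2}Y_{e}(s^{e+1}-s^{e})^{T}P'c$, and after the last jump it equals $\rho^{2}W(0^{+})$. Summing the jumps and using \eqref{eq:Sum},
\[
(\rho^{2}-1)\,W(0^{+})=-\varepsilon^{2}\left(a^{T}P'c+o(1)\right).
\]
For small $\varepsilon>0$ the right-hand side is nonzero, so $\rho\neq1$.
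\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Fixed}]
Let $B$ have no symmetrizer. By Lemma~\ref{lem:Cycle}, and a time reversal if needed, it has a regular cycle with ratio greater than $1$. Keep its signs, and for a continuous $f:[0,1]\to\R^{m}$ consider
\[
\dot{x}=w+f,\qquad\dot{w}=-Bs^{e}\ \text{ on }(t_{e-1},t_{e}),
\]
with conditions \eqref{eq:Cycle} in which $w$ replaces $\dot{x}$. The forcing adds to these conditions only entries of $\int_{0}^{t_{e}}f$. As functions of the unknowns, these terms have $C^{1}$ norm $O(\|f\|_{\infty})$.

So for $f$ in a small closed ball there is a unique solution $(x_{f},w_{f},\rho_{f})$ near the cycle. It depends continuously on $f$, and $\rho_{f}>1$. The function $x_{f}$ is $C^{1}$-close to the cycle and therefore has the prescribed signs. If $\|A\|$ is small, $f\mapsto-A\spw{x_{f}}{1/2}$ is a continuous map of this ball into a compact subset of itself. By Schauder's theorem it has a fixed point.

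The fixed point gives a nonzero solution of \eqref{eq:Full} on $[0,1]$ with $(x,w)(1)=(\rho^{2}x,\rho w)(0)$ and $\rho>1$. By homogeneity, $(\rho^{2j}x,\rho^{j}w)(t/\rho^{j})$ is a solution on $[0,\rho^{j}]$ for each $j\geq0$. The concatenation of these pieces is an unbounded solution.

It remains to prove the equivalence. By the first part, 1) implies that $B$ has a symmetrizer $P$, and we may assume $p_{i}>0$ for some $i$. If $p_{i}>0$ and $b_{ij}\neq0$, then $p_{i}b_{ij}=p_{j}b_{ji}$ and $b_{ij}b_{ji}\geq0$ give $p_{j}>0$. By irreducibility $P$ is positive. The pivots of $B$ are positive by \eqref{eq:Hier}, so $PB$ is positive definite. Then $\Gamma=K_{I}^{-T}PBK_{I}^{-1}$ gives 2).

If 2) holds, $PB=K_{I}^{T}\Gamma K_{I}$ is symmetric and positive definite. For $\mathcal{K}=k\mathbb{B}K_{I}$, and with $K_{I}^{-1}x_{I}$ in place of $v$, the loop is \eqref{eq:Dec} with $H=B$, $K=kI$ and $D=I$. Theorem~\ref{thm:All} gives 3). Finally, 3) implies 1).
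\end{proof}

\end{document}
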